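# Small Actor Errors Can Make Iterative Adaptive Dynamic Programming Diverge: A Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—In iterative adaptive dynamic programming (ADP), the critic is trained on the control supplied by an approximate actor. This paper asks whether a sufficiently accurate actor keeps the iteration near the optimum. The answer is negative for every controllable linear-quadratic plant with positive definite weights, fewer independent inputs than states, and an optimal closed-loop spectral radius $r_*$ with $r_*^2\ge(\sqrt5-1)/2$. Suitably chosen, possibly discontinuous, actor errors of arbitrarily small relative size make an exact critic diverge almost everywhere and can make the final control law destabilizing. For controllability index two, this threshold is exact. Robustness also fails for nonlinear plants with such a linearization. Conversely, for Lipschitz plants with costs of quadratic order, the iteration is robust if $\beta+\cdots+\beta^\nu<1$, where $\beta$ is a decay rate of optimal trajectories and $\nu$ steps suffice to undo a control error. For each $\nu\ge2$, stabilizable linear examples show that this condition is sharp, even with neural network actors and critics of unrestricted size.

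**Index Terms**—Actor–critic methods, adaptive dynamic programming (ADP), approximation errors, optimal control, robustness, value iteration.

## I. INTRODUCTION

The Bellman equation of a nonlinear control problem can rarely be solved in closed form. Adaptive dynamic programming (ADP) [2] approaches it with two approximators. The actor approximates the minimizing control, and the critic approximates the cost of applying the actor's control. Deterministic actor–critic methods in reinforcement learning form their targets in the same way [5]. With exact approximators the scheme is value iteration, whose convergence is well understood [3], [4].

Liu and Wei [1] formulated the iteration with two errors: $\rho_i$ in the control and $\pi_i$ in the performance index function. They bounded the iterates when each critic exceeds the exact backup by at most a fixed factor below $1+1/\gamma$, where $\gamma$ is the constant of Lincoln and Rantzer [4]. That hypothesis concerns the value lost in a step. Training the action network, however, controls its distance from the minimizing control. This leaves a basic question: does training both networks accurately enough guarantee a nearly optimal result?

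Related work addresses other settings. Heydari [6], [7] keeps the actor out of the iteration. He bounds the error of a final actor using a Lipschitz constant of the trained critic [6]. For linear-quadratic (LQ) problems, value and policy iteration are robust when the critics remain quadratic and the actors linear [8]–[10]. The counterexamples in [11] and [12] rely on asynchronous updates and on particular parametric learning rules, respectively. Two earlier ideas are close in spirit to the mechanism studied here. Discontinuous predictive controllers can have no robustness at all [13], and deterministic actors have been observed to exploit narrow extrema of a critic [14].

This paper shows that the answer depends on the plant. First, on every controllable underactuated LQ plant with an optimal pole of modulus at least $\sqrt{(\sqrt5-1)/2}\approx0.786$, arbitrarily small actor errors can cause divergence and instability, although the critic is exact (Theorem 3.1). For finely sampled plants, early stopping does not avoid this (Corollary 3.1). Second, the loss of robustness passes from a linearization to the nonlinear plant (Theorem 3.2). Third, a convergence condition is proved for Lipschitz plants with costs of quadratic order, without any regularity of the computed critics (Theorem 3.3). It matches the divergence condition on every LQ plant of controllability index two, and it is sharp over the class of plants of each higher recovery index (Theorem 4.1).

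The negative results concern worst-case errors. They do not contradict the bound of [1]. They show that its hypothesis does not follow from any positive training precision.

Section II states the problem. Section III proves the divergence and convergence results. Section IV gives a divergent run that neural networks can implement. Section V contains two examples, and Section VI concludes the paper.

## II. PROBLEM STATEMENT

Consider the system

$$x_{k+1}=F(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$

Let $J^*(x_0)$ be the infimum of $\sum_{k\ge0}U(x_k,u_k)$ over control sequences. Then $J^*=TJ^*$, where

$$(TV)(x)=\inf_u\{U(x,u)+V(F(x,u))\}. \tag{2}$$

The exact iterates are $V_i=T^iV_0$. The following assumptions will be used.

*Assumption 1:* $F$ is Lipschitz and $F(0,0)=0$.

*Assumption 2:* $\sqrt U$ is Lipschitz, $U(0,0)=0$, and $U(x,u)\ge c_U(|x|^2+|u|^2)$ for some $c_U>0$.

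*Assumption 3:* $J^*(F(x,u))\le\gamma U(x,u)$ for some $0<\gamma<\infty$ and all $x,u$.

*Assumption 4:* $\sqrt{V_0}$ is Lipschitz and $J^*\le V_0\le\theta J^*$ for some $\theta\ge1$.

Under these assumptions, $c_U|x|^2\le J^*(x)\le(1+\gamma)U(x,0)$. Put $\beta_0=\gamma/(\gamma+1)$. Assumption 3 reads $J^*(F)\le\beta_0(U+J^*(F))$, so $T((1+a)J^*)\le(1+a\beta_0)J^*$ for $a\ge0$. This gives the estimate of [4],

$$J^*\le V_i\le\big(1+(\theta-1)\beta_0^i\big)J^*. \tag{3}$$

By induction, each $\sqrt{V_i}$ is Lipschitz, being an infimum of functions with a common Lipschitz constant.

The algorithm of [1] starts from $\hat V_0=V_0$ and iterates

$$\hat v_i(x)=v_i(x)+\rho_i(x),\qquad v_i(x)\in\arg\min_u\{U(x,u)+\hat V_i(F(x,u))\}, \tag{4}$$

$$\hat V_{i+1}(x)=U(x,\hat v_i(x))+\hat V_i(F(x,\hat v_i(x)))+\pi_i(x). \tag{5}$$

*Definition 2.1:* A *$\delta$-run* is a sequence satisfying (4) and (5), with all minima attained, such that

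$$|\rho_i(x)|\le\delta|x|,\qquad|\pi_i(x)|\le\delta|x|^2\qquad\text{for all }i,x. \tag{6}$$

Its critics are *exact* if $\pi_i\equiv0$. The algorithm is *robust* if, for every $\eta>0$, there is $\delta>0$ such that every $\delta$-run satisfies

$$\limsup_{i\to\infty}\ \sup_{x\ne0}|\hat V_i(x)-J^*(x)|/|x|^2\le\eta.$$

A control law is *destabilizing* if every closed-loop trajectory with $x_0\ne0$ tends to infinity exponentially fast.

*Remark 2.1:* The bounds in (6) vanish at the origin. This excludes the linear drift that a constant error $\pi_i$ would cause.

An *LQ plant* has $F=Ax+Bu$ and $U=x^TQx+u^TRu$, where $Q,R\succ0$, the pair $(A,B)$ is controllable, and $B$ has full column rank. It satisfies Assumptions 1–3. Write $J^*=x^TPx$, and let $r_*<1$ be the spectral radius of the optimal closed-loop matrix $A_*$. The *controllability index* is the least $\nu$ for which $[B,AB,\dots,A^{\nu-1}B]$ has rank $n$.

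## III. PROPERTIES OF THE ITERATIVE ADP ALGORITHM WITH ACTOR ERRORS

### A. Derivation of a Divergent Run

Consider an LQ plant with $m<n$. By controllability, the range of $B$ is not $A$-invariant. Hence there are a row vector $c$ and a unit vector $b$ in the range of $B$ with

$$cB=0,\qquad cAb=1.$$

Call a set *$\alpha$-dense* if, for each $x\ne0$, it contains a point $x+\tau b$ with $|\tau|\le\alpha|x|$.

The idea is as follows. A tiny actor error can set the low-order digits of $cAx$, and the next control cannot change the resulting value of $cx$. The errors will be arranged so that, on each hyperplane $\{cy=s\}$, the critic has one small depression, whose position is encoded in the digits of $s$. The minimizing control pays for a detour to this depression, and the actor misses it. The cost of the detour is added to the error already present. The affordable detour is set by the error of the preceding iteration, which produces a Fibonacci recursion.

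A seminorm $p$ is called *Euclidean* if $p^2$ is a quadratic form. The first lemma measures the effect of a detour.

**Lemma 3.1:** Let $p$ be a Euclidean seminorm and $E$ a matrix with $\max_{|w|=1}p(Ew)=1$. For $y\in\mathbb R^n$ and $f\ge0$, define $d\ge0$ by $d^2=\min_w\{|w|^2+fp(y+Ew)^2\}$. Then

$$\frac f{1+f}\,p(y)^2\le d^2\le f\,p(y)^2. \tag{7}$$

If $f\le1$, there is $w^\circ$ with $|w^\circ|=d$ such that

$$p(y+Ew^\circ)^2\ge(1+f)p(y)^2, \tag{8}$$

and such that, for every $t\ge0$ with $(1+t)f\le t$,

$$|w^\circ|^2+t\,p(y+Ew^\circ)^2\ge\big(t+(1+t)f\big)p(y)^2. \tag{9}$$

*Proof:* The bounds (7) follow from $p(y+Ew)\ge p(y)-|w|$ and from the choice $w=0$.

Write $p(y+Ew)^2=p(y)^2+2g^Tw+w^THw$, where $H\succeq0$ and $\|H\|=1$. The minimizer is $-w_*$, where $w_*=f(I+fH)^{-1}g$. With $k=g^Tw_*\ge0$, we have

$$d^2=f(p(y)^2-k),\qquad|w_*|^2\le fk,\qquad|w_*|\le d.$$

Take a unit vector $a$ with $Ha=a$ and $g^Ta\ge0$. Choose $s\ge0$ so that $w^\circ=w_*+sa$ has norm $d$. Then $g^Tw^\circ\ge k$ and $w^{\circ T}(I-H)w^\circ=w_*^T(I-H)w_*\le fk$. Therefore

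$$p(y+Ew^\circ)^2\ge p(y)^2+2k+d^2-fk=(1+f)p(y)^2+2(1-f)k.$$

This proves (8). Multiplying by $t$, adding $d^2$, and using $f\le t(1-f)$ proves (9). ∎

Next, fix $P_0\succ0$ and let $Y_i=x^TP_ix$ satisfy $Y_{i+1}=TY_i$. The $P_i$ are bounded above and below by positive definite matrices. Put

$$G_i=R+B^TP_iB,\quad K_i=-G_i^{-1}B^TP_iA,\quad A_i=A+BK_i,\quad B_i=BG_i^{-1/2}.$$

With $u=K_ix+G_i^{-1/2}w$, the next state is $y_i(x,w)=A_ix+B_iw$, and

$$U(x,u)+Y_i(y_i(x,w))=Y_{i+1}(x)+|w|^2,\qquad c\,y_i(x,w)=cAx. \tag{10}$$

Taking $w=0$ shows that $Y_i(A_ix)\le\beta_1Y_{i+1}(x)$ for a constant $\beta_1<1$.

The second lemma supplies the encoding.

**Lemma 3.2:** Fix $i$, $L>0$, and $\alpha,\kappa\in(0,1)$. There is a continuous $z:\mathbb R\to\mathbb R^n$ with $z(2s)=2z(s)$ and the following property. Whenever $x\ne0$ and $|w|\le L|x|$, there is $x'=x+\tau b$ with $|\tau|\le\alpha|x|$ such that $y'=y_i(x',w)$ satisfies

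$$y'\ne0,\qquad|y'-z(cy')|\le\kappa|y'|.$$

*Proof:* Choose the sign in $\bar x=x\pm\alpha|x|b/2$ so that $\bar s=cA\bar x$ satisfies $|\bar s|\ge\alpha|x|/2$. Then $\bar y=y_i(\bar x,w)$ satisfies $c\bar y=\bar s$ and $|\bar y|\le D|\bar s|$, with $D$ independent of $x$ and $w$.

Let $\psi$ be a continuous 1-periodic space-filling curve whose image contains the closed ball of radius $D$. For a positive integer $M$, set

$$z(s)=|s|\,\psi(M\log_2|s|),\qquad z(0)=0.$$

As $s/\bar s$ runs over $[1,2^{1/M}]$, the argument of $\psi$ covers a period. Thus some such $s$ has $z(s)=(s/\bar s)\bar y$.

Put $x'=\bar x+(s-\bar s)b$, so that $cy'=s\ne0$. Each of $|s-\bar s|$, $|y'-\bar y|$, and $|z(s)-\bar y|$ is at most a constant times $(2^{1/M}-1)|\bar y|$. A sufficiently large $M$ gives the result. ∎

**Lemma 3.3:** Let $L\ge1$ and $r\in(0,1)$, with $r^2+r^4\ge1$. Suppose that Euclidean seminorms $p_i$ satisfy

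$$\max_{|w|=1}p_i(B_iw)=1,\quad p_i(x)\le L|x|,\quad r\max\{p_i(x),p_{i+1}(x)\}\le p_i(A_ix)\le L|x|. \tag{11}$$

Given $\delta>0$, put $\delta_1=\min\{1,\delta\sqrt{\lambda_{\min}(R)}\}$ and $\sigma=\delta_1^2/8$, and define

$$t_{-1}=t_0=0,\qquad t_{i+1}=r^2t_i+r^4t_{i-1}+\frac\sigma{4L^2}. \tag{12}$$

There is $\epsilon>0$ such that every continuous $\hat V_0$ with $Y_0\le\hat V_0\le(1+\epsilon)Y_0$ starts a $\delta$-run with exact, continuous critics and the following properties.

1. $\hat V_i(x)\to\infty$ for almost every $x$.
2. If $\sigma t_{N-1}\ge L^2$, then $\rho_N$ can be changed within the bound (6) so that $\hat v_N$ is destabilizing.

The same critics can be obtained whichever minimizers are selected in (4).

*Proof:* By induction, $t_i$ is nondecreasing. A finite limit would contradict (12), so $t_i\to\infty$. Note also that $r^2>0.6$.

Constants in $O(\cdot)$ depend only on the plant, $P_0$, and $L$. The notation $a\ll a'$ means that $a/a'$ is below a sufficiently small constant of this kind. Choose positive numbers

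$$\mu\ll\sigma,\qquad\epsilon\ll\mu\sigma,$$

and a decreasing positive sequence $\kappa_i\le2^{-i}/55$ with $\kappa_i(1+C_i)\ll\epsilon$. The constants $C_i$ are introduced below and do not depend on these choices.

*Construction.* For $i\ge1$, let $z_i$ be given by Lemma 3.2 with $\alpha=\kappa_{i+1}$ and $\kappa=\kappa_i$. For $y\ne0$, put

$$\Delta_i(y)=|y-z_i(cy)|/|y|,\qquad\chi_i(y)=\min\{1,[\Delta_i(y)/\kappa_i-4]_+\},$$

and set $\chi_i(0)=1$. Let $H_i=\{\chi_i<1\}$. Two points $y,\tilde y\in H_i$ with $cy=c\tilde y$ satisfy $|y-\tilde y|\le5\kappa_i(|y|+|\tilde y|)$, and hence

$$|y-\tilde y|\le11\kappa_i|y|. \tag{13}$$

The critics will be $\hat V_i=Y_i+e_i$. Starting from $e_0=\hat V_0-Y_0$, and with $\Lambda_i=4L^2t_{i+1}/\epsilon$, define

$$
\begin{aligned}
q_i(x,w)&=|w|^2+e_i(y_i(x,w)),\\
\Phi_i(x,w)&=|w|^2+t_i\,p_i(y_i(x,w))^2+(1+t_i)\sigma|x|^2,\\
e^-_{i+1}(x)&=\min_w q_i(x,w),\\
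e^+_{i+1}(x)&=\max\Big\{e^-_{i+1}(x),\ \min_w\big[\Phi_i(x,w)+\Lambda_i\big(q_i(x,w)-e^-_{i+1}(x)\big)\big]\Big\},\\
e_{i+1}&=e^-_{i+1}+\chi_{i+1}\,(e^+_{i+1}-e^-_{i+1}).
\end{aligned}\tag{14}
$$

By (10), the minimizers of $q_i(x,\cdot)$ correspond to those in (4).

Suppose that $e_i$ is continuous and $0\le e_i\le C_i|x|^2$, as holds for $C_0=\|P_0\|$. Both minimized expressions in (14) are continuous and at least $|w|^2$. Their minima are therefore attained and continuous in $x$. Every minimizer $w$ of $q_i(x,\cdot)$ satisfies

$$|w|^2\le e^-_{i+1}(x)\le C_i|A_ix|^2,\qquad e^+_{i+1}(x)\le\max\{e^-_{i+1}(x),\Phi_i(x,w)\}. \tag{15}$$

Thus $e_{i+1}$ is continuous and $0\le e_{i+1}\le C_{i+1}|x|^2$, with $C_{i+1}$ determined by $C_i$ and $t_i$.

Moreover, $e_i^+\ge\min_w\Phi_{i-1}$ for $i\ge1$. By (7) and (11),

$$e_i^+(x)\ge\frac{r^2t_{i-1}}{1+t_{i-1}}\,p_i(x)^2+(1+t_{i-1})\sigma|x|^2. \tag{16}$$

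*Step 1: What an actor error can do.* Let $S$ be $12\kappa_i$-dense, let $x\ne0$, and let $w$ minimize $q_i(x,\cdot)$. For $a_0,a_1\ge0$, put $\Psi(w)=a_0|w|^2+a_1p_i(y_i(x,w))^2$. Then there is $w'$ with

$$|w'-w|\le\delta_1|x|,\quad y_i(x,w')\in S\cup\{0\},\quad\Psi(w')\ge\Psi(w)+(a_0+a_1)\sigma|x|^2. \tag{17}$$

Indeed, take a unit vector $a$ with $p_i(B_ia)=1$. By the parallelogram law, one of the changes $\pm\delta_1|x|a/2$ increases $\Psi$ by at least $2(a_0+a_1)\sigma|x|^2$. Since $b$ lies in the range of $B_i$, a further change of size $O(\kappa_i(1+\sqrt{C_i}))|x|$ puts the next state in $S\cup\{0\}$. It alters $\Psi$ by at most $(a_0+a_1)O(\kappa_i(1+C_i))|x|^2$. This proves (17). Since $G_i\succeq R$, the corresponding change of $u$ is at most $\delta|x|$.

Steps 2–4 prove that, for every $i\ge1$,

$$\{e_i^-\le\epsilon Y_i\}\quad\text{and}\quad\{e_i^+\ge t_ip_i^2\}\quad\text{are both }\kappa_i\text{-dense}. \tag{18}$$

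For $i=1$, both sets equal $\mathbb R^n$, by $e_1^-(x)\le e_0(A_0x)$ and (16). Assume (18) for some $i\ge1$.

*Step 2: Low values persist.* Let $x\ne0$ and $|w|\le L|x|$, and take $x',y'$ from Lemma 3.2. By (18), some $y''=y'+\tau b$ with $|\tau|\le\kappa_i|y'|$ has $e_i^-(y'')\le\epsilon Y_i(y'')$.

Since $cy''=cy'$, we have $\Delta_i(y'')\le4\kappa_i$, so $e_i(y'')=e_i^-(y'')$. The point $y''$ is reached from $x'$ by changing $w$ by $O(\kappa_i)|x|$. Consequently,

$$e^-_{i+1}(x')\le|w|^2+\epsilon Y_i(y')+O(\kappa_i)|x|^2. \tag{19}$$

For $w=0$, the right side is at most $\epsilon\beta_1Y_{i+1}(x')+O(\kappa_i)|x|^2\le\epsilon Y_{i+1}(x')$. This proves the first half of (18) for $i+1$.

*Step 3: The minimizer can be steered.* Suppose that $0\le f\le1$ and $e_i^+\ge fp_i^2$. For $x\ne0$, let $d,w^\circ$ be given by Lemma 3.1 with $p=p_i$, $E=B_i$, and $y=A_ix$. We claim that, if $d^2\ge\sigma|x|^2/48$, there is $x'=x+\tau b$ with $|\tau|\le\kappa_{i+1}|x|$ such that

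$$q_i(x',w)\le e^-_{i+1}(x')+\epsilon|x|^2\quad\Longrightarrow\quad|w-w^\circ|=O(\mu)|x|. \tag{20}$$

Since $d\le L|x|$, Step 2 applies to $(1-\mu)w^\circ$. It gives $x'$ and $y'\in H_i$ with

$$e^-_{i+1}(x')\le(1-\mu)d^2+O(\epsilon)|x|^2.$$

Outside $H_i$ we have $e_i\ge fp_i^2$. Also, $d^2$ is a quadratic form in $x$ bounded by $L^2|x|^2$. Hence every $w$ with $y_i(x',w)\notin H_i$ satisfies

$$q_i(x',w)\ge d^2-O(\kappa_{i+1})|x|^2.$$

As $\epsilon\ll\mu\sigma$, the premise of (20) forces $y_i(x',w)\in H_i$. This point and $y'$ have the same image under $c$. By (13) and the full column rank of $B$, we get $|w-(1-\mu)w^\circ|=O(\kappa_i)|x|$. This proves (20).

*Step 4: High values grow.* Fix $x\ne0$. If $t_{i+1}p_{i+1}(x)^2\le(1+t_i)\sigma|x|^2$, then (16) puts $x$ itself in the second set of (18) for $i+1$.

Otherwise, the bound $t_{i+1}\le3t_{i-1}+\sigma/(2L^2)$ gives

$$t_{i-1}\,p_{i+1}(x)^2\ge(1+t_i)\sigma|x|^2/6.$$

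Set $f=r^2t_{i-1}/(1+t_i)$. Then $f\le1$, $(1+t_i)f\le t_i$, and $e_i^+\ge fp_i^2$ by (16). By (7) and (11), $d^2\ge r^4\sigma|x|^2/12$, so Step 3 provides $x'$. By (9), (11), and (12),

$$\Phi_i(x,w^\circ)\ge t_{i+1}p_{i+1}(x)^2+\tfrac34(1+t_i)\sigma|x|^2.$$

If $w$ satisfies the premise of (20), replacing $(x,w^\circ)$ by $(x',w)$ changes each side by $(1+t_i)O(\mu)|x|^2$. Thus $\Phi_i(x',w)\ge t_{i+1}p_{i+1}(x')^2$. For every other $w$, the penalty term in (14) exceeds $\Lambda_i\epsilon|x|^2\ge t_{i+1}p_{i+1}(x')^2$. Hence $e^+_{i+1}(x')\ge t_{i+1}p_{i+1}(x')^2$, which completes the induction.

*Step 5: The sequence is a run.* The set $S=\{e_i\ge t_ip_i^2\}$ is $12\kappa_i$-dense. This is trivial for $i=0$. For $i\ge1$ and $y\ne0$, apply (18) at $y\pm10\kappa_i|y|b$. This gives two points of $\{e_i^+\ge t_ip_i^2\}$ on the line $y+\mathbb Rb$, within $12\kappa_i|y|$ of $y$ and at least $16\kappa_i|y|$ apart. By (13), one of them lies outside $H_i$, and hence in $S$.

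For $x\ne0$ and any minimizer $w$, apply (17) with $(a_0,a_1)=(1,t_i)$. It gives $q_i(x,w')\ge\Phi_i(x,w)$. By (15),

$$q_i(x,w)\le e_{i+1}(x)\le q_i(x,w').$$

Some $\hat w$ on the segment from $w$ to $w'$ therefore has $q_i(x,\hat w)=e_{i+1}(x)$. The corresponding control satisfies (4)–(6) with $\pi_i=0$. At $x=0$, the zero control does so.

*Step 6: Divergence.* By (13), Fubini's theorem, and $n\ge2$, the set $H_i\cap\{|y|\le\varrho\}$ has measure $O(\kappa_i)\varrho^n$. By the Borel–Cantelli lemma, almost every $x$ lies in only finitely many $H_i$. Property 1 now follows from (16).

*Step 7: Instability.* Let $\sigma t_{N-1}\ge L^2$ and write $p=p_N$. By (16), $e_N^+\ge p^2$. Let $S$ be the set of $x\ne0$ at which every minimizer $w$ of $q_N(x,\cdot)$ satisfies

$$p(y_N(x,w))^2+\sigma|x|^2\ge1.2\,p(x)^2.$$

If $0\ne x\notin S$, then $1.2\,p(x)^2>\sigma|x|^2$. By (7) and (11), Step 3 applies with $f=1$. By (8),

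$$p(y_N(x,w^\circ))^2\ge2r^2p(x)^2\ge1.2\,p(x)^2.$$

Together with (20) and $\mu\ll\sigma$, this gives $x'\in S$. Thus $S$ is $\kappa_{N+1}$-dense.

Define $\hat v_N$ by (17), using this $S$ and $(a_0,a_1)=(0,1)$. From any $x_0\ne0$, the closed loop has $p(x_1)^2\ge\sigma|x_0|^2$ and $x_k\in S$ for all $k\ge1$. Therefore $p(x_{k+1})^2\ge1.2\,p(x_k)^2$ for $k\ge1$, which proves property 2. ∎

### B. Divergence Properties

**Theorem 3.1:** Consider an LQ plant with $m<n$ and

$$r_*^2+r_*^4\ge1,\qquad\text{equivalently}\qquad r_*^2\ge\frac{\sqrt5-1}2. \tag{21}$$

Let Assumption 4 hold. For every $\delta>0$ and every rule for selecting minimizers, there is a $\delta$-run with exact, continuous critics such that $\hat V_i(x)\to\infty$ for almost every $x$. For each sufficiently large $N$, changing $\rho_N$ within the bound (6) makes $\hat v_N$ destabilizing.

*Proof:* Take $P_0=P$, so that $Y_i=J^*$ and $A_i=A_*$. Let $\ell$ be a complex left eigenvector of $A_*$ for an eigenvalue of modulus $r_*$. Controllability gives $\ell B\ne0$. After scaling $\ell$, the seminorms $p_i(x)=|\ell x|$ satisfy (11) with $r=r_*$ and some $L$.

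Perform error-free iterations until $V_i\le(1+\epsilon)J^*$, which is possible by (3). Then apply Lemma 3.3. ∎

That proof introduces errors only after the exact iteration has nearly converged. For sampled plants, they can be introduced immediately.

**Corollary 3.1:** Let $\dot x=A_cx+B_cu$ be controllable, with $\operatorname{rank}B_c=m<n$. Sample it with a zero-order hold of period $h$. Take $U=h(x^TQx+u^TRu)$ and $V_0=x^TP_0x$, with fixed $Q,R,P_0\succ0$. There are $h_0,C>0$ such that, for $h\le h_0$, $0<\delta\le1$, and every

$$N\ge C\ln\frac1{h\delta},$$

some $\delta$-run with exact critics has a destabilizing $\hat v_N$. The exact iterates satisfy $\|P_N-P_0\|\le CNh$.

*Proof:* A fixed gain that stabilizes the continuous-time plant bounds the $P_i$ uniformly in $i$ and in small $h$. Hence, uniformly in $i$,

$$K_i=O(1),\quad A_i=I+O(h),\quad P_{i+1}-P_i=O(h),\quad\|B_i\|=\sqrt h\,\big(\|B_cR^{-1/2}\|+O(h)\big).$$

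For small $h$, the norms $p_i(x)=|x|/\|B_i\|$ satisfy (11) with $r=0.9$ and $L=O(h^{-1/2})$. Also, $\sigma$ is of order $h\delta^2$.

Let $\phi=(1+\sqrt5)/2$. Comparing (12) with the Fibonacci sequence gives $t_i\ge t_1(\phi r^2)^{i-1}/\phi$, where $\phi r^2>1.3$. Thus $\sigma t_{N-1}\ge L^2$ for the stated $N$, and Lemma 3.3 applies with $\hat V_0=Y_0$. ∎

*Remark 3.1:* Changing $P_0$ by a fixed amount takes at least a constant times $1/h$ exact iterations. Excluding a destabilizing actor at such an iteration requires $\delta$ to be exponentially small in $1/h$.

**Theorem 3.2:** Let Assumptions 1–4 hold. Suppose that, at the origin,

$$F(x,u)=Ax+Bu+o(|x|+|u|),\qquad U(x,u)=x^TQx+u^TRu+o(|x|^2+|u|^2),$$

where $(A,B,Q,R)$ is an LQ plant with $m<n$ that satisfies (21). Let $V_0$ be a quadratic form with $V_0\ge x^TPx$. Then, for every $\delta>0$, there is a $\delta$-run with exact, continuous critics such that

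$$\lim_{i\to\infty}\ \limsup_{x\to0}\ \hat V_i(x)/|x|^2=\infty.$$

In particular, the algorithm is not robust.

*Proof:* Let $\tilde V_i$ be the critics of the $(\delta/2)$-run that Theorem 3.1 gives for the LQ plant. Since $z_i(2s)=2z_i(s)$, they satisfy $\tilde V_i(2x)=4\tilde V_i(x)$. It therefore suffices to construct a run whose critics are continuous, nonnegative, and satisfy $\hat V_i=\tilde V_i+o(|x|^2)$ at the origin.

Suppose that this holds for $i$. Let $\mathcal Q=U+\hat V_i\circ F$, and let $\tilde{\mathcal Q}$ be its LQ counterpart. Scaling and uniform continuity on bounded sets give $\mathcal Q-\tilde{\mathcal Q}=o(|x|^2+|u|^2)$. By Assumption 2, minimizers exist and are $O(|x|)$ near the origin, and $T\hat V_i$ is continuous. Inserting an LQ minimizer shows that $T\hat V_i\le\tilde V_{i+1}+o(|x|^2)$.

Put $M(x)=\max\{\mathcal Q(x,u):|u-v_i(x)|\le\delta|x|\}$. We claim that $M\ge\tilde V_{i+1}-o(|x|^2)$. Given nonzero $x_j\to0$, choose integers $k_j$ and a subsequence such that

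$$2^{k_j}(x_j,v_i(x_j))\to(\bar x,\bar v),\qquad1\le|\bar x|\le2.$$

Then $\bar v$ minimizes $\tilde{\mathcal Q}(\bar x,\cdot)$. The LQ run works for every minimizer, so some $\bar u$ within $\delta|\bar x|/2$ of $\bar v$ has $\tilde{\mathcal Q}(\bar x,\bar u)=\tilde V_{i+1}(\bar x)$. For large $j$, the control $2^{-k_j}\bar u$ is admissible in $M(x_j)$. This proves the claim.

Choose a continuous $g\ge[\tilde V_{i+1}-M]_+$ with $g=o(|x|^2)$ at the origin, and set

$$\hat V_{i+1}=\max\{T\hat V_i,\ \tilde V_{i+1}-g\}.$$

This function lies between $T\hat V_i$ and $M$. By the intermediate value theorem, an admissible actor attains it with $\pi_i=0$. It also equals $\tilde V_{i+1}+o(|x|^2)$, which completes the induction. ∎

### C. Convergence Properties

Let $D(x,u)=U(x,u)+J^*(F(x,u))-J^*(x)\ge0$.

*Definition 3.1:* A number $\beta\in(0,1)$ is a *decay rate* if some function $W$, bounded above and below by positive multiples of $|x|^2$, satisfies

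$$W(F(x,u))\le\beta W(x)+D(x,u)\qquad\text{for all }x,u. \tag{22}$$

By Assumption 3, $\beta_0$ is a decay rate, with $W=J^*$.

*Definition 3.2:* An integer $\nu\ge1$ is a *recovery index* if the following holds for some constant $C$. For all $x_0$, $u_0,\dots,u_\nu$, and $u_0'$, there are $u_1',\dots,u_\nu'$ with $|u_j'-u_j|\le C|u_0'-u_0|$ such that both control sequences lead to the same $x_{\nu+1}$. The value $\nu=\infty$ is allowed for every plant.

**Theorem 3.3:** Let Assumptions 1–4 hold. Let $\beta$ be a decay rate and $\nu$ a recovery index, with

$$s:=\sum_{j=1}^{\nu}\beta^j<1. \tag{23}$$

Then the algorithm is robust. More precisely, there is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ such that, for small $\delta$, every $\delta$-run satisfies

$$|\hat V_i(x)-V_i(x)|\le O(\omega(\delta))|x|^2\qquad\text{for all }i,x.$$

If $\nu<\infty$, one can take $\omega(\delta)=\delta$. For small $\delta$ and large $i$, the law $\hat v_i$ is globally exponentially stabilizing, with cost at most $(1+O(\omega(\delta)+\beta_0^i))J^*$.

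*Proof:* All constants below are independent of $i$, $\delta$, and the run. Put $\delta'=\delta/c_U\le1/2$. Since $\pi_i\ge-\delta'U$, induction gives $\hat V_i\ge0$ and

$$\hat V_i\ge(1-\delta')\,T^k\hat V_{i-k},\qquad0\le k\le i. \tag{24}$$

In particular, $\hat V_i\ge(1-\delta')V_i\ge(1-\delta')J^*$.

Let $\eta_i\ge0$ be the least number such that $\hat V_{j+1}\le T\hat V_j+\eta_iW$ for all $j<i$. Thus $\eta_0=0$. We estimate $\eta_{i+1}$ under the assumption $\eta_i\le1$.

Take a trajectory $z_0,\dots,z_k$ with $k\le i$, and let $\Sigma=\sum_{j<k}U(z_j,u_j)+\hat V_{i-k}(z_k)$. Then

$$\hat V_i(z_0)\le\Sigma+\eta_i\sum_{j<k}W(z_j),\qquad\sum_{j<k}D(z_j,u_j)\le\frac\Sigma{1-\delta'}-J^*(z_0).$$

Iterate (22) and take the infimum over trajectories. With $Z=T^k\hat V_{i-k}$, this gives

$$\hat V_i\le Z+\eta_i\left[\sum_{j<k}\beta^j\,W+\frac{Z/(1-\delta')-J^*}{1-\beta}\right]. \tag{25}$$

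For $k=i$, (24) and (25) yield

$$|\hat V_i(x)-V_i(x)|\le O(\eta_i+\delta)|x|^2. \tag{26}$$

Fix $x$, and let $y=F(x,v_i(x))$ and $\hat y=F(x,\hat v_i(x))$. By (26) and Assumptions 1 and 2, both controls and both states are $O(|x|)$, and $|\hat y-y|=O(\delta)|x|$.

Each $\sqrt{V_j}$ is Lipschitz, and the convergence in (3) is uniform relative to $|x|^2$. Hence there is $\omega_0(\delta)\ge\delta$, tending to zero with $\delta$, such that

$$|V(\hat y)-V(y)|\le\omega_0(\delta)|x|^2\qquad\text{for all }V\in\{J^*,V_0,V_1,\dots\}. \tag{27}$$

Put $a_i=\beta_0^i+\eta_i+\omega_0(\delta)$. By (3) and (26), both $\hat V_i$ and $T\hat V_i$ are at most $(1+O(a_i))J^*$. Therefore

$$D(x,v_i(x))\le\frac{T\hat V_i(x)}{1-\delta'}-J^*(x)=O(a_i)|x|^2.$$

By (27), the same estimate holds for $D(x,\hat v_i(x))$. Thus $W(\hat y)\le\beta W(x)+O(a_i)|x|^2$.

Now take $k=\min\{i,\nu\}$. By (24), $Z\le(1+O(a_i))J^*$. Evaluating (25) at $\hat y$ gives

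$$\hat V_i(\hat y)-Z(\hat y)\le\eta_i\,(s+O(a_i))\,W(x). \tag{28}$$

Let $\omega=\delta$ if $\nu<\infty$, and $\omega=\omega_0(\delta)$ otherwise. We claim that

$$Z(\hat y)-Z(y)\le O(\omega)|x|^2. \tag{29}$$

If $\nu=\infty$, this is (27). If $i<\nu<\infty$, then $Z$ is one of finitely many $V_j$, whose square roots are Lipschitz. If $i\ge\nu$, take nearly optimal controls for $Z(y)$. These controls and their states are $O(|x|)$. By Definition 3.2, changing the controls by $O(\delta)|x|$ leads from $\hat y$ to the same terminal state. The terminal cost is unchanged, and the running cost changes by $O(\delta)|x|^2$. This proves (29).

By (5),

$$\hat V_{i+1}(x)-T\hat V_i(x)\le\hat V_i(\hat y)-\hat V_i(y)+O(\delta)|x|^2.$$

Combining this with (24), (28), and (29) gives, for a constant $C$,

$$\eta_{i+1}\le\max\{\eta_i,\ (s+Ca_i)\eta_i+C\omega\}. \tag{30}$$

Fix $i_0$ with $C\beta_0^{i_0}\le(1-s)/4$. Applying (30) $i_0$ times shows that $\eta_{i_0}\le K\omega$ for small $\delta$, with a constant $K\ge2C/(1-s)$. Reduce $\delta$ until $K\omega\le1$ and $C(K\omega+\omega_0)\le(1-s)/4$. For $i\ge i_0$, (30) then preserves the bound $\eta_i\le K\omega$. The error estimate follows from (26), and robustness follows from (3).

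Finally, the bound on $D(x,\hat v_i(x))$ gives

$$J^*(F(x,\hat v_i(x)))-J^*(x)\le-(1-O(a_i))\,U(x,\hat v_i(x)).$$

For small $a_i$, this proves exponential stability. Summing it along a trajectory proves the cost bound. ∎

**Corollary 3.2:** Consider an LQ plant of controllability index $\nu$, and let Assumption 4 hold.

1. If $\nu=1$, the algorithm is robust.
2. If $\nu=2$, it is robust if and only if $r_*^2<(\sqrt5-1)/2$.
3. If $\nu\ge3$, it is robust when $r_*^2+r_*^4+\cdots+r_*^{2\nu}<1$, and it is not robust when (21) holds.

*Proof:* The index $\nu$ is a recovery index, since $A^\nu B(u_0'-u_0)$ lies in the range of $[B,\dots,A^{\nu-1}B]$.

Let $r_*^2<\beta'<\beta<1$. Choose a positive definite quadratic form $W$ with $W(A_*x)\le\beta'W(x)$. In the coordinates (10) with $P_0=P$, we have $D=|w|^2$. By Young's inequality, a small multiple of $W$ satisfies (22). Thus every $\beta\in(r_*^2,1)$ is a decay rate.

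Since $\nu\ge2$ exactly when $m<n$, Theorems 3.1 and 3.3 give all three statements. ∎

*Remark 3.2:* Taking $\beta=\beta_0$ and $\nu=\infty$ shows that $\gamma<1$ guarantees robustness under Assumptions 1–4. Theorem 4.1 below gives a counterexample for every $\gamma>1$.

*Remark 3.3:* Two restrictions restore robustness for every $\gamma$. One is to compute the critic target at the minimizer itself, as in [6] and [7]. The other is to impose a Lipschitz bound on $\sqrt{\hat V_i}$ that is uniform in $i$ and $\delta$. Each gives $\eta_i=O(\delta)$ directly, so (26) applies.

## IV. NEURAL NETWORK IMPLEMENTATION OF A DIVERGENT RUN

Theorem 3.1 makes no claim that the actors are continuous. This section gives an explicit run with continuous actors, which also proves that (23) is sharp.

### A. Continuous Critics and Actors

**Theorem 4.1:** Let $\nu\ge2$ be an integer, and let $\beta\in(0,1)$ satisfy $\beta+\cdots+\beta^\nu\ge1$. There is a stabilizable, but not controllable, linear plant with quadratic utility that has decay rate $\beta$, has recovery index $\nu$, and satisfies Assumptions 1–4 with $\gamma=\beta/(1-\beta)$ and $V_0=J^*$. For every $\delta>0$, it has a $\delta$-run with exact, continuous critics, continuous actors, and unique minimizers, such that $\hat V_i\to\infty$ almost everywhere.

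*Proof:* Let $x=(\xi,y_1,\dots,y_\nu,z_1,\dots,z_\nu)$ and $u=(a,w)$. The next state is given by

$$\xi^+=\sqrt\beta\,\xi,\qquad y_1^+=a,\quad z_1^+=w,\qquad y_{k+1}^+=y_k,\quad z_{k+1}^+=z_k.$$

Take

$$U=(1-\beta)\Big[\xi^2+|u|^2+\sum_{k<\nu}\beta^k(y_k^2+z_k^2)\Big]+\beta^\nu(y_\nu^2+z_\nu^2).$$

The function $J=\xi^2+\sum_{k\le\nu}\beta^k(y_k^2+z_k^2)$ satisfies $U+J(x^+)-J(x)=|u|^2$, so $J^*=J$. Also, $J(x^+)$ is $\beta$ times the bracket above, so $J^*(x^+)\le\gamma U$. A change in $u_0$ has left the state by time $\nu+1$. The stated properties of the plant follow.

Define

$$g_k(x)=\min\{y_k^2,\ \delta^2\beta^{-k}\xi^2\},\qquad S_k(x)=\sum_{j<k}[z_j]_+^2.$$

Then

$$g_1(x^+)=\min\{a^2,\delta^2\xi^2\},\qquad g_{k+1}(x^+)=g_k(x),\qquad S_{k+1}(x^+)=S_k(x)+[w]_+^2.$$

Set $c_{0,k}=0$, $c_{i,\nu+1}=0$, and

$$c_{i+1,k}=c_{i,k+1}+\beta^k\big(c_{i,1}+\tfrac12\big),\qquad1\le k\le\nu.$$

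Choose $\lambda_i>1$ with $(\lambda_i-1)\max_k c_{i,k}\beta^{-k}\le1/2$. With maxima over $1\le k\le\nu$, put

$$e_i=\lambda_i\max_k\,[c_{i,k}g_k-S_k]_+,\qquad d_i=\max_k\,[c_{i,k+1}g_k-S_k]_+,\qquad\hat V_i=J^*+e_i.$$

The identities above show that $U(x,u)+\hat V_i(x^+)-J^*(x)$ equals

$$a^2+w^2+\lambda_i\max\Big\{c_{i,1}\min\{a^2,\delta^2\xi^2\},\ \big[d_i(x)-[w]_+^2\big]_+\Big\}. \tag{31}$$

Since $\lambda_i>1$, the unique minimizer of (31) is $(0,\sqrt{d_i})$.

The recursion for $c_{i,k}$ gives $0\le e_{i+1}/\lambda_{i+1}-d_i\le(c_{i,1}+\frac12)\delta^2\xi^2$. By the choice of $\lambda_{i+1}$,

$$0\le e_{i+1}-d_i\le(1+c_{i,1})\delta^2\xi^2.$$

Hence the continuous actor

$$\hat v_i=\left(\sqrt{\frac{e_{i+1}-d_i}{1+\lambda_ic_{i,1}}},\ \sqrt{d_i}\right)$$

is within $\delta|\xi|$ of the minimizer. Substituting it in (31) gives exactly $e_{i+1}$.

The coefficients are nondecreasing in $i$. For $i\ge\nu$, they satisfy

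$$c_{i,1}=\sum_{k=1}^\nu\beta^k\big(c_{i-k,1}+\tfrac12\big).$$

Since $\sum_k\beta^k\ge1$, they have no finite limit. Thus $e_i\ge c_{i,1}g_1\to\infty$ whenever $\xi y_1\ne0$. ∎

### B. Critic and Action Networks

**Corollary 4.1:** For the plants of Theorem 4.1 and every $\delta>0$, there is a $\delta$-run with $\hat V_i\to\infty$ almost everywhere in which every $\hat v_i$, and every $\sqrt{\hat V_i}$ with $i\ge1$, is a finite network of rectified linear units (ReLUs). The network sizes may depend on $i$ and $\delta$.

*Proof:* Start from the $(\delta/2)$-run of Theorem 4.1. Its actors, and the square roots of its critics, are continuous and positively homogeneous of degree one.

Bias-free ReLU networks have the same homogeneity. They are closed under maxima and minima, and they can take arbitrary values at any two distinct points of the unit sphere. By the lattice form of the Stone–Weierstrass theorem, they approximate every continuous function on the sphere uniformly.

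Replace the actors and critics by such approximations. The errors at iteration $i$ involve only the $i$th actor and the critics numbered $i$ and $i+1$. The original minimizers are unique, and all minimizers remain bounded on the sphere. By compactness, the new errors converge uniformly there to the original ones as these three approximations are refined.

Each network enters at most two iterations, so all accuracies can be chosen to satisfy (6) on the sphere. Homogeneity extends (6) to all states. Keeping each critic within $|x|^2$ of the original preserves divergence. ∎

## V. ILLUSTRATIVE EXAMPLES

The following examples are worked analytically.

*Example 5.1:* Consider

$$x_1^+=x_2,\qquad x_2^+=x_1+u,\qquad U=\tfrac q2|x|^2+u^2,\quad q>0.$$

The controllability index is two. The Riccati solution is diagonal, and its second diagonal entry $p$ satisfies $p=q+p/(1+p)$. The optimal closed loop has $x_2^+=x_1/(1+p)$. Hence $r_*^2=1/(1+p)$ and $q=(1-r_*^2)^2/r_*^2$.

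Under Assumption 4, Corollary 3.2 shows that the algorithm is robust if and only if

$$q>\sqrt5-2.$$

Lowering a single cost weight therefore changes an $O(\delta)$ error bound into worst-case divergence for every $\delta>0$.

*Example 5.2:* Consider the discretized inverted pendulum

$$x_1^+=x_1+hx_2,\qquad x_2^+=x_2+h(\sin x_1+u),\qquad U=h(|x|^2+u^2),$$

with $V_0$ a sufficiently large multiple of $|x|^2$. Canceling $\sin x_1$ and applying a stabilizing linear feedback shows that $J^*=O(|x|^2)$, so Assumptions 1–4 hold.

With $a(z)=(z-1)^2-h^2$, the optimal poles of the linearization satisfy the return-difference equation

$$a(z)a(1/z)+h^2(z-1)(1/z-1)+h^4=0.$$

All its roots tend to one as $h\to0$. By Theorem 3.2, the algorithm is not robust for any sufficiently small $h$.

In contrast, the first-order plant $x^+=x+h(\sin x+u)$ has recovery index one. With the same utility and a sufficiently large quadratic $V_0$, Theorem 3.3 gives robustness for every $h>0$.

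## VI. CONCLUSION

Accurate training of the actor and critic does not by itself keep iterative ADP near the optimum. On controllable underactuated LQ plants with $r_*^2\ge(\sqrt5-1)/2$, arbitrarily small worst-case actor errors can make exact critics diverge and the final controller destabilizing. Under Assumptions 1–4, the condition $\beta+\cdots+\beta^\nu<1$ guarantees robustness. It is sharp for each finite recovery index $\nu\ge2$, and it gives the exact boundary for every LQ plant of index two.

Two questions remain open. For an individual LQ plant of index at least three, Corollary 3.2 leaves undecided a range of $r_*$ contained in $(0.707,0.787)$. Also, divergence with continuous actors has been proved here only for the plants of Section IV.
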